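# Sharp worst-case comparisons between rational closed-form estimators and the maximum likelihood estimator for a gamma-type exponential family

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how closely a closed-form estimator of the shape of a transformed gamma family can follow the maximum likelihood (ML) estimator on all samples of size $n$. Vila, Nakano and Saulo proved that, for power generators, their estimator is less than twice the ML estimator. We show that the best constant is $2-(4+o(1))/\sqrt{3n}$ and that no smooth generator lowers it when $n\ge3$. For power generators, the infimum of the ratio is asymptotic to $2/\log n$.

We then consider all ratios of V-statistics of a fixed order $d\ge2$ that are defined on every nonconstant sample. Their kernels are continuous and may depend on $n$. In this class, the least possible quotient of the largest and the smallest ratio to the ML estimator is asymptotic to $[(d-1)\log n/\log\log n]^{1/(d-1)}$. An explicit but inconsistent formula attains this bound. A consistent, asymptotically Gaussian one attains it within a factor $2+o(1)$.

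**Keywords.** Exponential family · Closed-form estimator · Maximum likelihood method · Lower bound · Rational approximation.

**Mathematics Subject Classification (2010).** 62F10 · 62F12 · 41A20.

## 1 Introduction

Closed-form estimators are used in place of the ML estimator when iteration is slow or unreliable. The replacement is usually justified by an asymptotic variance, which describes typical samples from the model. An inequality between the two estimators that holds on every sample gives a different guarantee, because it survives outliers and misspecification.

Our purpose is to find the best such guarantees for the family

$$f(y;\mu,\sigma)=\frac{(\mu\sigma)^\mu}{\Gamma(\mu)}\,\frac{|T_1'(y)|}{T_1(y)}\exp\{-\mu\sigma T_1(y)+\mu\log T_1(y)\},\qquad y>0,\tag{1}$$

with both $\mu,\sigma>0$ unknown. Throughout, the generator $T_1$ is a known $C^2$ bijection of $(0,\infty)$ with nonvanishing derivative.

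Vila, Nakano and Saulo (2024) obtained closed-form estimators for (1) from the likelihood equations of a power transformation. Their estimator of $\sigma$ is the ML estimator, so only $\mu$ is in question. For the power generators $T_1(x)=Cx^{-s}$, their Theorem 3.3 states that

$$\widehat\mu<2\,\widehat\mu_{\rm MLE}\quad\text{with probability one.}\tag{2}$$

We ask whether the constant can be lowered, whether a reverse inequality holds, and how much another generator or a longer formula can gain.

Define the *distortion* of an estimator $\widetilde\mu$ at sample size $n$ as

$$\frac{\sup\,(\widetilde\mu/\widehat\mu_{\rm MLE})}{\inf\,(\widetilde\mu/\widehat\mu_{\rm MLE})}.$$

The extremes are taken over all nonconstant samples, which are the samples on which $\widehat\mu_{\rm MLE}$ exists. The distortion is infinite if $\widetilde\mu$ is undefined or not positive on one of them.

The estimator in (2) is a rational function of degree two in sample means, and we show that its distortion is asymptotic to $\log n$. Let $\Delta_{n,d}$ be the infimum of the distortion over rational estimators of degree at most $d$. These are the ratios of two V-statistics of order $d$ with continuous kernels, which may depend on $n$. Our main result is that, for each fixed $d\ge2$,

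$$\Delta_{n,d}\sim\left[\frac{(d-1)\log n}{\log\log n}\right]^{1/(d-1)},\qquad n\to\infty.\tag{3}$$

Bounded distortion is possible exactly when the degree is at least of order $\log\log n$. Table 1 lists the guarantees for individual estimators.

**Table 1.** Bounds on the ratio to $\widehat\mu_{\rm MLE}$. Here $d$ is fixed and $K$ is asymptotic to the right side of (3).

| Estimator | Degree | Lower bound | Upper bound | Consistent |
|---|---|---|---|---|
| $\widehat\mu$, power generator | $2$ | $2/(4+\log n)$ | $2-(4+o(1))/\sqrt{3n}$ | yes |
| $\widetilde\mu_d$ (Section 5) | $d$ | $1/(K+14)$ | $1+o(1)$ | no |
| $\check\mu_d$ (Section 6) | $d$ | $(1-o(1))/K$ | $2+o(1)$ | yes |

For gamma data, the estimator in (2) goes back to Wiens, Cheng and Beaulieu (2003) and Ye and Chen (2017). Papadatos (2022) related it to U-statistics. Ebner et al. (2023) placed it among the Stein estimators, which are ratios of degree two when the test functions are fixed. Recent comparisons concern asymptotic variances (Oikonomidis and Trevezas, 2026) or closeness to the ML estimator in probability as the parameter approaches a limit (Teplitsky and Zimmerman, 2026). The closest earlier result known to us is (2). The classical approximations of Greenwood and Durand (1960) use the logarithm of the sample mean, so they lie outside our class. By (3), no rational formula of bounded degree can match their uniform accuracy.

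The paper is arranged as follows. Section 2 links the power transformation to the ML equation. Section 3 sharpens (2) and compares generators. Section 4 proves the lower bound in (3), and Section 5 constructs estimators that attain it. Section 6 gives a consistent version and its limit law.

## 2 The power transformation and the ML equation

Let $Y_1,\dots,Y_n$ be a nonconstant sample and put $Z_i=T_1(Y_i)$. Under (1), $Z_i$ is gamma distributed with shape $\mu$ and rate $\mu\sigma$. A bar denotes a sample mean. Set

$$u_i=\log Z_i-\overline{\log Z},\qquad \Lambda(p)=\log\overline{e^{pu}},\qquad\text{so that}\qquad \Lambda'(p)=\frac{\overline{Z^p\log Z}}{\overline{Z^p}}-\overline{\log Z}.$$

The function $\Lambda$ is strictly convex and $\Lambda(0)=\Lambda'(0)=0$. We write

$$L=\Lambda(1),\qquad J=\Lambda'(1),\qquad \phi=1/\widehat\mu_{\rm MLE}.$$

Then $0<L<J$. For a power generator, the estimator in (2) is $1/J$.

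### 2.1 The ML estimator

With $\psi$ the digamma function, the ML equation is $\log(1/\phi)-\psi(1/\phi)=L$. It makes $\phi$ a continuous increasing function of $L$.

**Proposition 2.1.** We have

$$L<\phi<2L,\qquad \phi-\log(1+\phi)<L<\phi-\log(1+\phi/2).\tag{4}$$

Moreover, $\phi\sim L$ as $L\to\infty$, and $2L/\phi=1+L/3+o(L)$ as $L\to0$.

*Proof.* Put $x=1/\phi$ in the standard inequalities

$$\frac1{2x}<\log x-\psi(x)<\frac1x,\qquad \log\left(x+\tfrac12\right)<\psi(x)+\frac1x<\log(x+1).$$

This gives (4) and the first limit. The second follows from $\log x-\psi(x)=1/(2x)+1/(12x^2)+O(x^{-4})$ as $x\to\infty$. ∎

### 2.2 An integral representation

Vila et al. (2024) solve two likelihood equations to obtain a function $\mu(p)$ of the power parameter, and then set $p=1$. For a power generator, their formula reduces to $\mu(p)=1/[p\Lambda'(p)]$. Hence

$$L=\int_0^1\Lambda'(p)\,{\rm d}p=\int_0^1\frac{{\rm d}p}{p\,\mu(p)}.\tag{5}$$

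The whole curve $\mu(p)$ therefore determines the ML estimator. Formula (5) is an instance of thermodynamic integration (Gelman and Meng, 1998). The sample size limits how fast its integrand can grow.

**Proposition 2.2.** For $0<p\le1$, we have $\Lambda'(1)\le p^{-(1+\log n)}\Lambda'(p)$.

*Proof.* Let $w_i=Z_i^p/\overline{Z^p}\in(0,n)$. Then

$$p\Lambda'(p)=\overline{(w-1)\log w},\qquad p^2\Lambda''(p)=\overline{w\log^2w}-\big(\overline{w\log w}\big)^2.$$

The function $w\log w/(w-1)$ is positive and increasing, and its value at $n$ is at most $1+\log n$. Thus $p\Lambda''(p)\le(1+\log n)\Lambda'(p)$. Integrating $\Lambda''/\Lambda'$ over $[p,1]$ gives the result. ∎

The termwise comparison used here and in Theorem 3.1 is the functional domination method for divergences; see Sason and Verdú (2016).

### 2.3 Two-valued samples

If $k$ of the $Z_i$ equal $r$ and the others equal $1$, then, with $\varepsilon=k/n$,

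$$L=\log[1+\varepsilon(r-1)]-\varepsilon\log r,\qquad J=\frac{\varepsilon(1-\varepsilon)(r-1)\log r}{1+\varepsilon(r-1)}.\tag{6}$$

Such samples contain ties, but every nonempty open set of samples has positive probability under (1). For an estimator that is continuous on the nonconstant samples, the best almost sure constants are therefore the best constants over all these samples.

## 3 Comparison with the ML estimator

Let $a_n$ and $b_n$ be the infimum and supremum of $\phi/J$, which is the ratio $\widehat\mu/\widehat\mu_{\rm MLE}$ for a power generator.

**Theorem 3.1.** For every $n\ge2$, we have $a_n\ge2/(4+\log n)$. As $n\to\infty$,

$$a_n\sim\frac2{\log n},\qquad b_n=2-\frac{4+o(1)}{\sqrt{3n}}.$$

*Proof.* We have $J=e^{-L}\,\overline{u(e^u-1)}$ and $u_i\le L+\log n$. Lemma A.1(a) in the Appendix gives

$$J\le(2+\log n+L)(1-e^{-L}).$$

By (4), $e^{-L}>e^{-\phi}(1+\phi/2)\ge1-\phi/2$ and $L<\phi$. Hence $J\le(4+\log n)\phi/2$, which is the first claim.

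Take $k=1$ and $r=n/\log n$ in (6). Then $L\sim1/\log n$, $\phi\sim2/\log n$ and $J\to1$. This proves $a_n\sim2/\log n$.

For $b_n$, write

$$\frac{2J}{\phi}=\frac{2L}{\phi}\cdot\frac JL.\tag{7}$$

Both factors exceed one. Take $k=1$ and $r=\exp(-\sqrt{3n})$ in (6). Then $L\sim\sqrt{3/n}$ and $J-L\sim1/n$, so each factor is $1+(1+o(1))/\sqrt{3n}$. This gives the required lower bound on $b_n$.

Conversely, choose samples with $\phi/J\ge b_n-1/n$. Both factors in (7) then tend to one, and Proposition 2.1 forces $L\to0$. With $w_i=Z_i/\overline Z$,

$$L=\overline{w-1-\log w},\qquad J-L=\overline{w\log w-w+1}.$$

For each $\eta>0$, the second summand is at least a positive multiple of the first on $[\eta,\infty)$. Since $(J-L)/L\to0$, it follows that $\min_iw_i\to0$. The smallest observation alone then gives $J-L\ge(1-o(1))/n$. Consequently,

$$\frac{2J}\phi\ge1+(1-o(1))\left(\frac L3+\frac1{nL}\right)\ge1+\frac{2-o(1)}{\sqrt{3n}}.\qquad∎$$

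For a general generator, put $G(t)=y\log(y)\,T_1'(y)/T_1(y)$, where $y=T_1^{-1}(e^t)$. Then

$$G'(t)=1+\log y+\left[\frac{T_1''(y)}{T_1'(y)}-\frac{T_1'(y)}{T_1(y)}\right]y\log y.$$

With $w_i=Z_i/\overline Z$, the estimator of Vila et al. (2024) becomes

$$\widehat\mu=\frac ND,\qquad N=\overline{G'(\log Z)},\qquad D=\overline{(w-1)\,G(\log Z)}.\tag{8}$$

The next result shows that power generators are optimal at each sample size $n\ge3$. Its last step averages over scales, in the spirit of the Hunt–Stein theorem.

**Theorem 3.2.** Let $n\ge3$ and let $T_1$ be any generator. Suppose that, with probability one, the estimator (8) is defined and $\widehat\mu\le C\widehat\mu_{\rm MLE}$, where $C<\infty$. Then $C\ge b_n$. If in addition $\widehat\mu\ge c\,\widehat\mu_{\rm MLE}$ with probability one, then $c\le a_n$.

*Proof.* In this proof, samples are written in the coordinates $\log Z_i$. At $t_0=\log T_1(1)$ we have $G(t_0)=0$ and $G'(t_0)=1$.

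We first show that $G'\ge0$. Otherwise $G'$ takes both signs, so $G$ takes every value in some interval at least twice. By Sard's theorem, there are $s\ne t$ with $G(s)=G(t)$ and $G'(s)G'(t)\ne0$. Since $n\ge3$, we may assume $G'(s)+(n-1)G'(t)\ne0$, after exchanging $s$ and $t$ if necessary.

On the samples $(s',t,\dots,t)$ we have $nD=(w_1-1)[G(s')-G(t)]$. This changes sign at $s'=s$, where $N\ne0$. Hence $\widehat\mu>C\widehat\mu_{\rm MLE}$ on a nonempty open set, a contradiction.

Thus $G$ is nondecreasing and $D\ge0$. By continuity,

$$\phi N\le CD\quad\text{on every nonconstant sample.}\tag{9}$$

Apply (9) to $(t,t_0,\dots,t_0)$ and let $t\to-\infty$. Here $nD\le|G(t)|$ and $\phi>L\sim|t|/n$, so

$$G'(t)+n-1=O\big(|G(t)|/|t|\big).$$

It follows that $G(t)\to-\infty$ and $G'(t)/G(t)\to0$. Therefore $G(t+v)/G(t)\to1$, uniformly for bounded $v$.

Now fix any nonconstant sample and put $v_i=\log w_i$. The samples $(t+v_1,\dots,t+v_n)$ all have the same $w_i$, $\phi$ and $J$. Using $\overline{w-1}=0$, we obtain, as $\tau\to-\infty$,

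$$\int_\tau^0N\,{\rm d}t=\overline{G(v)-G(\tau+v)}\sim|G(\tau)|,$$

$$\int_\tau^0D\,{\rm d}t=O(1)-\frac1n\sum_{i=1}^n(w_i-1)\int_\tau^{\tau+v_i}G(t)\,{\rm d}t\sim|G(\tau)|\,\overline{(w-1)v}=|G(\tau)|\,J.$$

Integrating (9) gives $\phi\le CJ$, so $C\ge b_n$. In the same way, $\phi N\ge cD$ gives $\phi\ge cJ$, so $c\le a_n$. ∎

## 4 A lower bound for rational estimators

A V-statistic of order $d$ is an average

$$A=n^{-d}\sum_{i_1,\dots,i_d=1}^na(Z_{i_1},\dots,Z_{i_d}).$$

A *rational estimator of degree at most $d$* is a ratio $A/B$ of two such statistics with continuous kernels. It is undefined where $B=0$. The kernels may depend on $n$, and neither invariance nor consistency is required.

The class contains every ratio of polynomials of total degree at most $d$ in any number of sample means of continuous functions. It also contains ratios of U-statistics of order $d$ with continuous kernels. The estimator (8) has degree at most two for every generator.

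We reduce the problem to polynomials in one counting variable, as Minsky and Papert (1969) did for perceptrons. We then use the idea behind the Newton polygon: away from the moduli of its roots, a polynomial behaves like a monomial.

**Proposition 4.1.** Put $\lambda=\log\log n$. For each $n$, consider a rational estimator of degree at most $d=m+1\ge2$ with distortion $K$.

(a) If $K$ is bounded in $n$, then $\liminf d/\lambda>0$.

(b) If $d$ is fixed, then $K\ge(1-o(1))(m\log n/\lambda)^{1/m}$.

*Proof.* It suffices to consider those $n$ for which $K\le\log n$ and $d\le\lambda^2$. Put $h=\sqrt\lambda$ and $\ell=\log n-\lambda$. After multiplying the estimator by a constant, we have

$$\phi\le B/A\le K\phi.\tag{10}$$

Since $|B|\le K\phi|A|$, continuity gives $B=0$ on constant samples.

*Step 1: reduction to one variable.* Let $k$ of the $Z_i$ equal $n$ and let the others equal $1$. Then $A$ and $B$ are polynomials in $k$ of degree at most $d$, and $B$ vanishes at $k=0$ and $k=n$. Hence

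$$\rho(k):=\frac BA=c\,k(n-k)\,\frac{\prod_i(k-\zeta_i)}{\prod_i(k-\pi_i)},$$

with at most $m-1$ complex numbers $\zeta_i$ and at most $m+1$ complex numbers $\pi_i$. By (6), $L=\log k+O(1)$ for $1\le k\le e^\ell$. Proposition 2.1 then gives

$$\phi=(1+o(1))\log k,\qquad\text{uniformly for }h\le\log k\le\ell.\tag{11}$$

*Step 2: intervals between roots.* The numbers $\log|\zeta_i|$ and $\log|\pi_i|$ that lie in $(0,\ell)$ cut $[0,\ell]$ into at most $2m+1$ intervals. Assign to each interval $[\alpha,\beta]$ the integer

$$s=1+\#\{i:|\zeta_i|\le e^\alpha\}-\#\{i:|\pi_i|\le e^\alpha\},$$

and call the interval *flat* if $s=0$.

For $\alpha+h\le\log k\le\beta-h$, every root $\xi$ of $A$ or $B$ satisfies $|k-\xi|=(1+O(e^{-h}))\max(k,|\xi|)$. Since $de^{-h}\to0$, we get $\rho(k)=(1+o(1))c'k^s$ on this range, where $c'>0$ depends on the interval.

Suppose $\beta-\alpha\ge2h+2$. Choose integers $k\le k'$ with

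$$\log k\in[\alpha+h,\alpha+h+1],\qquad \log k'\in[\beta-h-1,\beta-h].$$

By (10) and (11),

$$\frac1\kappa\le\left(\frac{k'}k\right)^s\frac{\log k}{\log k'}\le\kappa,$$

where $\kappa=(1+o(1))K\ge1$ can be taken the same for all intervals. For large $n$, this gives

$$\beta\le\kappa(\alpha+2h+2)\qquad\text{if }s=0,\tag{12}$$

$$\beta-\alpha\le\log\kappa+\log(1+\beta)+2h+2\le3\lambda\qquad\text{if }s\ne0.\tag{13}$$

Both bounds also hold when $\beta-\alpha<2h+2$.

*Step 3: counting flat intervals.* Let $\alpha<\alpha'$ be the left endpoints of two successive flat intervals. The range $(\alpha,\alpha']$ contains a cut point, and it contains as many $\log|\zeta_i|$ as $\log|\pi_i|$. It therefore contains at least one $\log|\zeta_i|$. So the number $f$ of flat intervals is at most $m$.

Applying (12) and (13) from left to right, we find

$$\ell\le3\lambda(2m+1)\kappa^f.\tag{14}$$

Taking logarithms gives $m\log\kappa\ge(1-o(1))\lambda$, which proves (a).

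*Step 4: the constant.* Let $m$ be fixed. By Step 3, $K\to\infty$ and $\lambda=O(\log K)$, so $h=o(\log K)$. If $f<m$, then (14) gives $\ell=o(K^m\log K)$.

Suppose $f=m$, and let $[\alpha_1,\beta_1]$ be the first flat interval. The count in Step 3 uses up all the $\zeta_i$, so none has $|\zeta_i|\le e^{\alpha_1}$. By flatness, exactly one $\pi_i$ has $|\pi_i|\le e^{\alpha_1}$. Thus either $\alpha_1=0$ or $[0,\alpha_1]$ is a single interval. By (13),

$$\alpha_1\le\log\kappa+\log(1+3\lambda)+2h+2=(1+o(1))\log K.$$

Then (12) gives $\beta_1\le(1+o(1))K\log K$. Passing through the remaining intervals, we obtain

$$\ell\le\kappa^{m-1}[\beta_1+O(\lambda)]\le(1+o(1))K^m\log K.$$

In both cases $K^m\log K\ge(1-o(1))\log n$, which implies (b). ∎

A power of $\log n$ is still lost if one allows roots of polynomial equations, or the maximum or minimum of a fixed number of rational estimators of fixed degree.

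**Proposition 4.2.** Fix $d,q\ge1$ and put $M=(d+1)(q+1)$. Let $A_0,\dots,A_q$ be V-statistics of order $d$, whose kernels may depend on $n$. Suppose that on every nonconstant sample they are not all zero and $\sum_jA_j\widetilde\mu^{\,j}=0$. Then, for all large $n$, the distortion of $\widetilde\mu$ exceeds $(\log n)^{1/M^2}$.

*Proof.* Suppose the distortion is $K\le(\log n)^{1/M^2}$ for infinitely many $n$. Normalize $\rho=1/\widetilde\mu$ so that $\phi\le\rho\le K\phi$. On the samples of Step 1, the equation reads

$$\sum_{i=0}^d\sum_{j=0}^qc_{ij}k^i\rho(k)^{-j}=0,$$

with coefficients that are not all zero. For each $k$, the two terms of largest absolute value are nonzero and lie within a factor $M$ of each other. There are at most $P=\binom M2$ possibilities for this pair of terms.

Among the integers $\lceil\exp\{(\log n)^{l/(P+2)}\}\rceil$, $l=1,\dots,P+1$, two values $k<k'$ share the same pair. Hence

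$$M^{-2}\le(k'/k)^i\,[\rho(k')/\rho(k)]^j\le M^2$$

for some integers $(i,j)\ne(0,0)$ with $|j|\le q$.

Since $P+2<M^2$, (11) shows that $\rho(k')/\rho(k)\to\infty$. This rules out $i=0$. On the other hand, $\rho(k')/\rho(k)\le\log^2n$, while $k'/k$ grows faster than every power of $\log n$. This rules out $i\ne0$. ∎

## 5 The new estimators

We approximate the integral (5) by a Riemann sum whose nodes cluster geometrically at $p=1$. Riemann-sum bounds for such integrals are used by Masrani, Le and Wood (2019), and geometric clustering in rational approximation is familiar from Newman (1964). For $K\ge2$ and $m\ge1$, set

$$\delta_j=K^{-j},\qquad p_j=1-\delta_j,\qquad c_j=p_j-p_{j-1}=(K-1)\delta_j,$$

$$S=\sum_{j=1}^mc_j\Lambda'(p_j)=\sum_{j=1}^mc_j\left[\frac{\overline{Z^{p_j}\log Z}}{\overline{Z^{p_j}}}-\overline{\log Z}\right].$$

Since $S\prod_j\overline{Z^{p_j}}$ is a polynomial of degree $m+1$ in sample means, $1/S$ is a rational estimator of degree at most $m+1$.

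**Lemma 5.1.** With $\eta=p_m^{-(1+\log n)}/(K-1)$, we have

$$\frac L{1+\eta}\le S\le KL.$$

*Proof.* Since $c_j=K(p_{j+1}-p_j)$ and $\Lambda'$ increases,

$$\Lambda(p_m)\le S\le K[\Lambda(p_{m+1})-\Lambda(p_1)]\le KL.$$

By Proposition 2.2, $L-\Lambda(p_m)\le\delta_m\Lambda'(1)\le\eta\,c_m\Lambda'(p_m)\le\eta S$. ∎

Now fix $d=m+1$. For large $n$, define $K\ge e$ by

$$K^m\log(K/\log K)=\log n.\tag{15}$$

This constant does not depend on the data, and it is asymptotic to the right side of (3). We have $\delta_m\log n=\log(K/\log K)$ and $\delta_m^2\log n\to0$, so $\eta\sim1/\log K\to0$.

By Lemma 5.1 and (4), the distortion of $1/S$ is at most $(2+o(1))K$. The factor two comes from the variation of $\phi/L$. It can be removed without raising the degree. Define

$$\widetilde\mu_d=\frac1S\left[1-\frac{\big(\overline{Z^{p_m/2}}\big)^2}{2\,\overline{Z^{p_m}}}\right].$$

The factor $\overline{Z^{p_m}}$ cancels against the same factor in the numerator of $1/S$. Thus $\widetilde\mu_d$ is rational of degree at most $d$, and it uses only $2d$ sample means.

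**Proposition 5.2.** For fixed $d\ge2$ and $K$ as in (15), uniformly over nonconstant samples,

$$(1-o(1))\,\phi\le1/\widetilde\mu_d\le(K+14)\,\phi.$$

*Proof.* Write $p=p_m$ and $\delta=\delta_m$. Put $H=\Lambda(p)-2\Lambda(p/2)\in(0,L)$ and $y=e^H-1$. Then

$$\frac1{\widetilde\mu_d}=\frac S{1-e^{-H}/2}=S\,\frac{1+y}{y+1/2}.\tag{16}$$

*Upper bound.* Let $a=2\Lambda(p/2)/p\in[0,L]$ and $\Psi(s)=\Lambda(s)-as$. This convex function vanishes at $0$ and $p/2$, so it is nonnegative and increasing on $[p/2,\infty)$. That range contains $p_1,\dots,p_m$. Also, $\Psi(p)=H$ and $\Psi(1)\le L$. Bounding the terms with $j<m$ as in Lemma 5.1, we get

$$S\le a+\sum_{j=1}^mc_j\Psi'(p_j)\le L+K[H+\delta\Psi'(p)].\tag{17}$$

Put $g(s)=e^{\Psi(s)}-1=\overline{e^{s(u-a)}}-1$. Since $g(0)=g(p/2)=0$, the Hermite–Genocchi formula for divided differences gives, for $s>p/2$,

$$\gamma(s):=\frac{g(s)}{s(s-p/2)}=\iint_{t_1,t_2\ge0,\ t_1+t_2\le1}g''(t_1s+t_2p/2)\,{\rm d}t_1\,{\rm d}t_2.$$

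The right side is a positive mixture of exponential functions of $s$, so $\gamma$ is log-convex. Therefore

$$\delta\,\frac{g'(p)}{g(p)}=\delta\,\frac{\gamma'(p)}{\gamma(p)}+\frac{3\delta}p\le\log\frac{\gamma(1)}{\gamma(p)}+6\delta\le\log\frac{g(1)}{g(p)}+6\delta.$$

Here $g(p)=y$, $g(1)\le e^L-1$ and $\Psi'(p)=g'(p)/(1+y)$. Moreover, $K\delta\le1$ and $y/(1+y)\le H\le L$. Substitution into (17) gives

$$S\le7L+K\,\frac{(1+y)\log(1+y)+y\log[(e^L-1)/y]}{1+y}.$$

By (16) and Lemma A.1(b), $1/\widetilde\mu_d\le14L+K\phi\le(K+14)\phi$.

*Lower bound.* We always have $1/\widetilde\mu_d\ge S$. If $S\ge2L$, the claim follows from (4). If $L>\frac12\log\log K$, it follows from Lemma 5.1 and $\phi\sim L$. We may therefore assume

$$S<2L,\qquad e^L\le\sqrt{\log K}.\tag{18}$$

We show that the part of (5) beyond $p_1$ is then negligible.

Let $Q(s)=e^{\Lambda(s)}$ and $u_+=\max(u,0)$. Then $Q'(s)=\overline{q_u(s)}$, where

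$$q_u(s)=u(e^{su}-1)=|u|\,e^{su_+}(1-e^{-s|u|})\ge0.$$

For $0\le s\le1$, concavity and monotonicity of $1-e^{-s|u|}$ give

$$s\,e^{-(1-s)u_+}q_u(1)\le q_u(s)\le e^{-(1-s)u_+}q_u(1).\tag{19}$$

Fix one observation $u$ and put $x=\max(K,u)$. By the upper bound in (19),

$$\int_{p_1}^1q_u(s)\,{\rm d}s\le q_u(1)/x.$$

Since $u\le\log n+L$, (15) and (18) give $\delta_mx\le\log K$. On the other hand, $\delta_0x>\log K$. So for some $j\in\{1,\dots,m\}$, the number $t=\delta_jx$ lies in $[(\log K)/K,\log K]$. Checking the two endpoints shows that $te^{-t}\ge(\log K)/(2K)$ on this interval. The lower bound in (19) now yields

$$c_jq_u(p_j)\ge\frac K4\,te^{-t}\,\frac{q_u(1)}x\ge\frac{\log K}8\int_{p_1}^1q_u(s)\,{\rm d}s.$$

Replace the left side by the sum over all $j$ and average over the sample. Since $1\le Q\le e^L$ on $[0,1]$, we obtain

$$L-\Lambda(p_1)\le Q(1)-Q(p_1)\le\frac8{\log K}\sum_{j=1}^mc_jQ'(p_j)\le\frac{8e^LS}{\log K}\le\frac{16L}{\sqrt{\log K}}.$$

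Finally, $c_1=p_1$ and convexity give

$$S\ge p_1\Lambda'(p_1)\ge2[\Lambda(p_1)-\Lambda(p_1/2)]\ge2\Lambda(p_1)-\Lambda(p)+H\ge(1-o(1))(L+H).$$

The claim follows from (16) and Lemma A.1(c). ∎

Together with Proposition 4.1, these bounds give the main result.

**Theorem 5.3.** Let $\Delta_{n,d}$ be the infimum of the distortion over the rational estimators of degree at most $d$ defined in Section 4.

(a) For each fixed $d\ge2$,

$$\Delta_{n,d}\sim\left[\frac{(d-1)\log n}{\log\log n}\right]^{1/(d-1)},$$

and the distortion of $\widetilde\mu_d$ is asymptotic to $\Delta_{n,d}$.

(b) For integers $d_n\ge2$, the sequence $\Delta_{n,d_n}$ is bounded if and only if $\liminf d_n/\log\log n>0$.

*Proof.* Part (a) follows from Propositions 4.1(b) and 5.2. Necessity in (b) is Proposition 4.1(a).

For sufficiency, take $m=d_n-1$ and a constant $K\ge2$ so large that $K^m\ge\log n$ for all large $n$. Then $\eta$ in Lemma 5.1 is bounded. By (4), the distortion of $1/S$ is at most $2K(1+\eta)$. ∎

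## 6 Large sample properties

The estimator $\widetilde\mu_d$ shows that the constant in (3) is exact, but it is not consistent. Under (1), $1/S$ tends to $\mu$ in probability, while the correcting factor has a limit below one. We now give up that factor and modify $1/S$ so that it has the same limit law as $1/J$.

For $0<p\le1$, put

$$A(p)=\frac1{2n^2}\sum_{i,k}(Z_i+Z_k)^p,\qquad B(p)=\frac1{2n^2}\sum_{i,k}(Z_i+Z_k)^{p-1}(Z_i-Z_k)\log\frac{Z_i}{Z_k}.$$

The kernel of $B(p)$ interpolates between two kernels of Papadatos (2022), which correspond to $p=0$ and $p=1$. With $m=d-1$ and $K$ as in (15), define

$$\check\mu_d=\frac{\sum_{j=1}^mc_jA(p_j)\big/\overline{Z^{p_j}}}{\sum_{j=1}^mc_jB(p_j)\big/\overline{Z^{p_j}}}.$$

Clearing denominators shows that $\check\mu_d$ is rational of degree at most $d$.

**Theorem 6.1.** Fix $d\ge2$. Uniformly over nonconstant samples,

$$\frac{1-o(1)}K\le\frac{\check\mu_d}{\widehat\mu_{\rm MLE}}\le2+o(1).$$

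Under (1), for all $\mu,\sigma>0$, we have $\sqrt n\,(\check\mu_d-1/J)\to0$ in probability. Consequently,

$$\sqrt n\,(\check\mu_d-\mu)\xrightarrow{\ \mathscr D\ }N\big(0,\ \mu^2[1+\mu\psi'(\mu+1)]\big).$$

*Proof.* For $x>y>0$ and $0<p\le1$, we have $p\,x^{p-1}(x-y)\le x^p-y^p\le x^{p-1}(x-y)$. Together with concavity and subadditivity of $x^p$, this gives

$$2^{p-1}\le\frac{(x+y)^p}{x^p+y^p}\le1,\qquad 2^{p-1}\le\frac{(x+y)^{p-1}(x-y)}{x^p-y^p}\le\frac1p.$$

Summing over pairs, we get

$$2^{p-1}\le\frac{A(p)}{\overline{Z^p}}\le1,\qquad 2^{p-1}\le\frac{B(p)}{\overline{Z^p}\,\Lambda'(p)}\le\frac1p.$$

Since $p_1\to1$ and $\sum_jc_j=p_m\to1$, it follows that $\check\mu_dS\to1$ uniformly. Lemma 5.1 and (4) now give the first claim.

Next, $V(p)=A(p)-\mu B(p)$ is the V-statistic with kernel

$$h_p(x,y)=\frac{(x+y)^p}2\left[1-\mu\,\frac{x-y}{x+y}\log\frac xy\right].$$

We have $\mathbb E\,h_1(Z_1,Z_2)=\mathbb E(Z_1)-\mu\operatorname{Cov}(Z_1,\log Z_1)=0$. The bracket depends only on $x/y$, and $Z_1/Z_2$ is independent of $Z_1+Z_2$ (Lukacs, 1955). Hence the bracket has mean zero, and $\mathbb E\,h_p(Z_1,Z_2)=0$ for every $p\in(0,1]$.

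By dominated convergence, $h_p\to h_1$ in mean square as $p\uparrow1$. A U-statistic of order two with centered symmetric kernel $h$ has variance at most $2\,\mathbb E(h^2)/n$ (Hoeffding, 1948). The diagonal terms of $V(p_j)$ and $V(1)$ are $O_P(1/n)$. Therefore

$$\sqrt n\,V(1)=O_P(1),\qquad \sqrt n\,[V(p_j)-V(1)]=o_P(1),\quad j=1,\dots,m.$$

Convergence of the kernels in mean also gives $\overline{Z^{p_j}}\to1/\sigma$ and $B(p_j)\to1/(\mu\sigma)$ in probability. Since $1/J=A(1)/B(1)$, both $\sqrt n(\check\mu_d-\mu)$ and $\sqrt n(1/J-\mu)$ equal $\mu\sigma\sqrt n\,V(1)+o_P(1)$. The stated Gaussian law is the limit of $\sqrt n(1/J-\mu)$ found by Ye and Chen (2017). ∎

**Remark 6.2.** Requiring consistency and asymptotic normality therefore changes (3) by a factor of at most $2+o(1)$. We have not determined the exact constant under that requirement. Distortion is a worst-case measure, and our lower bounds come from samples that are very unusual under (1). They do not conflict with the high asymptotic efficiency of $1/J$.

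## Appendix A Some technical results

The following scalar inequalities are used in Theorem 3.1 and Proposition 5.2.

**Lemma A.1.** Let $L>0$ and $\phi$ be related by the ML equation.

(a) For real $u$, we have $u(e^u-1)\le(2+u_+)(e^u-1-u)$, where $u_+=\max(u,0)$.

(b) For $y>0$, we have $(1+y)\log(1+y)+y\log[(e^L-1)/y]\le\phi\,(y+1/2)$.

(c) For $H\ge0$, we have $L+H\ge\phi\,(1-e^{-H}/2)$.

*Proof.* (a) For $u\ge0$, the right side minus the left side is $2(e^u-1-u-u^2/2)\ge0$. For $u\le0$, the difference vanishes at zero and has derivative $e^u(1-u)-1\le0$.

(b) Put $t=\phi/2$ and $\theta=e^{-t}$. Since $\theta\le1/(1+t)$ and $1-\theta\le t$, we have $1/(1+t)\le1-\theta+\theta^2$. By (4),

$$e^L-1\le\frac{e^\phi}{1+t}-1\le e^\phi(1-\theta).$$

Hence the left side of (b) minus the right side is at most

$$\log[\theta(1+y)]+y\log\frac{(1-\theta)(1+y)}y.$$

By $\log x\le x-1$, this is at most $\theta(1+y)-1+(1-\theta)(1+y)-y=0$.

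(c) If $\phi\le2$, then (4) gives

$$\phi(1-e^{-H}/2)=\frac\phi2+\frac\phi2(1-e^{-H})\le L+H.$$

If $\phi>2$, then $e^x\ge1+x$ and the ML equation give

$$H+\frac\phi2e^{-H}\ge1+\log\frac\phi2,\qquad L=\phi-\log\phi-\psi(1+1/\phi)\ge\phi-\log\phi-\psi(3/2).$$

Adding these inequalities proves (c), because $\psi(3/2)=0.036\ldots<1-\log2$. ∎
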